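# On the Price of Changing Databases in Differential Privacy Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classic composition experiment of differential privacy (DP) has one secret bit. The generalized composition experiment of Hartmann, Bindschaedler and West has one per round, so that a record can belong to some of the queried databases and not to others. The two experiments have the same worst case over all analysts. We ask how they compare for one given adaptive analyst: if it is $(\varepsilon,\delta)$-DP when a record is present throughout or absent throughout, what does it guarantee when membership varies?

We determine the optimal guarantee $(\varepsilon',\delta')$ exactly, for all parameters. It is independent of the number of rounds, but can be much weaker than the original guarantee. Pure DP yields $\delta'=\tanh(\varepsilon/2)\exp(-\varepsilon'/(e^\varepsilon-1))$. For fixed $\varepsilon$ and $\delta>0$, no choice of $\varepsilon'$ brings $\delta'$ below order $\delta^{2/(1+e^\varepsilon)}$. The case $\varepsilon=\varepsilon'=0$ gives a cut-and-paste lemma for communication protocols in total variation, with the optimal bound $\delta\ln(e/\delta)$.

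**Index Terms:** differential privacy, adaptive composition, hypothesis differential privacy, Bellman function

## I. Introduction

A DP guarantee [1] for a sequence of queries is usually obtained by combining the privacy parameters of the queries. It can also be obtained by analyzing the distribution of the whole interaction. The second approach can admit many more queries, because evidence from different rounds may cancel. Filters that track the realized privacy loss exploit this [2], [3].

Such an analysis compares two worlds, in which a target record is always present or always absent. Databases change, however, and different rounds may query different databases. Hartmann, Bindschaedler and West [4] introduced the generalized composition experiment (GCE) and hypothesis differential privacy (HDP) to model arbitrary membership patterns. Their equivalence theorem says that composition theorems carry over to the GCE without loss. Composition theorems, though, concern all analysts who draw their mechanisms from given classes. In this paper we determine what carries over from the guarantee of a particular analyst.

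**Example.** A hospital alternates between surveys of its daytime and overnight patients. The surveys are designed so that a typical daytime result is slight evidence that a given person is present, and a typical overnight result is equally slight evidence that the person is absent. For someone who is in both groups or in neither, the evidence cancels. For telling a daytime patient from an overnight patient, it accumulates. We will see that it cannot accumulate freely, however many surveys are run.

### A. Summary of Contributions

- We show that the equivalence of DP and HDP fails for individual analysts, even under pure DP (Sec. III).
- We determine the optimal conversion from DP to HDP for all parameters (Sec. IV).
- We show that checking all complementary pairs of membership patterns reduces the loss to a factor $3/2$ in $\delta$, which is also optimal (Sec. IV-A).
- We apply the conversion to changing databases and to communication protocols (Sec. V).

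## II. Background & Related Work

### A. Background

In the GCE, an *analyst* first draws its coins. In round $i=1,\dots,k$, it uses its coins and the earlier outputs to choose neighboring databases $x_i^0,x_i^1$ and a mechanism $M_i$. It then receives $M_i(x_i^{b_i})$, where $b\in\{0,1\}^k$ is secret. We think of $b_i=1$ as presence of the target record. The *view* consists of the coins and all outputs, and $P_b$ denotes its law. All spaces are standard Borel.

As in [4], each mechanism uses fresh randomness and no hidden state is passed between rounds. This is essential, since a mechanism with state could publish $b_1\oplus b_2$.

Write $\bar b$ for the complement of $b$, and let
$$H_\varepsilon(P\|Q)=\sup_S\,[P(S)-e^\varepsilon Q(S)]=\int(dP-e^\varepsilon dQ)_+ .$$

**Definition 1.** An analyst is *$(\varepsilon,\delta)$-DP* if $H_\varepsilon(P_{\vec0}\|P_{\vec1})\le\delta$ and $H_\varepsilon(P_{\vec1}\|P_{\vec0})\le\delta$. It is *$(\varepsilon',\delta')$-HDP* if $H_{\varepsilon'}(P_b\|P_{b'})\le\delta'$ for all $b,b'$.

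By averaging over $b$ and $b'$, the second condition is the same as HDP with respect to all pairs of composite hypotheses in the sense of [4].

We will use the following factorization. Let $K^0,K^1$ be the two possible output laws in round $i$, given the history. Let $\xi_{i,0},\xi_{i,1}$ be their densities with respect to $(K^0+K^1)/2$, and let $\mu$ be the law of the view when each output is drawn from this average. Then
$$\frac{dP_b}{d\mu}=\prod_{i=1}^k\xi_{i,b_i}.\tag{1}$$

### B. Related work

**Composition theorems and filters.** The classic experiment is due to Dwork, Rothblum and Vadhan [5], and its optimal bounds are given in [6], [7]. Privacy filters allow the parameters to be chosen adaptively [8]–[10]. These works bound the total loss using descriptions of the individual mechanisms. Pan [2] and Taylor, Vippathalla and Coon [3] use the realized outputs as well, for an input that stays fixed. We start from a bound on the total loss, however it was obtained, and assume nothing about the individual rounds.

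**Communication protocols.** Eq. (1) is the rectangle property of protocols. The closest earlier bounds we know are the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. [11], which compare Hellinger distances between transcripts. They lose a square root in total variation, and they cannot give a $\delta'$ that tends to zero as $\varepsilon'$ grows.

**Martingale inequalities.** Our proof uses Burkholder's method [12], which derives a sharp inequality from a majorant that is concave in certain directions (see also [13]). The closest instance we know is the work of Bañuelos and Osękowski [14] on martingales subordinate to a bounded martingale. Their majorants, like ours, have logarithmic and exponential pieces, and their extremal processes also combine small steps with rare jumps. Their theorems do not apply directly here: log-likelihood ratios are not martingales, and our assumption and conclusion concern different measures.

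## III. Limitations of the Equivalence Between DP and HDP

Suppose that *every* analyst using given classes of mechanisms is $(\varepsilon,\delta)$-DP. Then every such analyst is also $(\varepsilon,\delta)$-HDP, as stated in [4, Thm. 1]. To see this, fix an analyst and $b,b'$, and let a second analyst simulate it. If $b_i\ne b_i'$, the simulator submits $(x_i^{b_i},x_i^{b'_i})$. Otherwise it discards the real answer and samples $M_i(x_i^{b_i})$ itself. The DP guarantee of the simulator bounds $H_\varepsilon(P_b\|P_{b'})$.

This argument needs a guarantee for a different analyst. The following examples show what happens without one.

### A. Examples

Let $A=e^\varepsilon>1$. The mechanisms below depend only on whether one target record is present. On a fixed database, they are therefore DP algorithms in the usual sense, for all pairs of neighbors.

**Example 1.** The analyst runs $m$ pairs of rounds, each round answering "stop" or "go". For a small $\eta$, the probabilities of "stop" are:

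| | record present | record absent |
|---|---|---|
| odd round | $\eta$ | $A\eta$ |
| even round | $A\eta/(1-\eta)$ | $\eta/(1-A\eta)$ |

After a stop, all outputs are constant. If no stop occurs, round $2m+1$ reports membership by randomized response with odds $A:1$.

A pair of rounds ends in an odd stop, an even stop, or no stop. These outcomes have probabilities $(\eta,A\eta,1-\eta-A\eta)$ under $\vec1$ and $(A\eta,\eta,1-\eta-A\eta)$ under $\vec0$. Every view thus has likelihood ratio $A^{\pm1}$, and the analyst is $(\varepsilon,0)$-DP.

Now let $b=(1,0,1,\dots,0,1)$ and $\eta=\theta/(2m)$. As $m\to\infty$, the probability of no stop tends to $e^{-\theta}$ under $b$ and to $e^{-A\theta}$ under $\bar b$. Take $\theta=\varepsilon'/(A-1)$, or take $m=0$ if $\varepsilon'=0$. The event $S$ that the last round reports "present" satisfies
$$P_b(S)-e^{\varepsilon'}P_{\bar b}(S)\longrightarrow\frac{A-1}{A+1}\,e^{-\varepsilon'/(A-1)}.\tag{2}$$
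So pure DP implies no pure HDP guarantee that is uniform in $k$.

**Example 2.** Let the last round disclose membership exactly, and choose $\theta$ with $e^{-(1+A)\theta/2}=\delta$. Under $\vec0$ and $\vec1$, disclosure has probability at most $\delta$, so the analyst is $(\varepsilon,\delta)$-DP. Under $b$, its probability tends to $\delta^{2/(1+A)}$.

## IV. An Optimal Conversion Theorem

Let $\Delta(\varepsilon,\delta,\varepsilon')$ be the smallest $\delta'$ such that every $(\varepsilon,\delta)$-DP analyst, with any number of rounds, is $(\varepsilon',\delta')$-HDP. Put
$$a=\varepsilon/2,\qquad y_0=\varepsilon'/2,\qquad\tau=\tanh a,$$
$$W(x)=\begin{cases}\cosh x-1/\cosh a,&x\ge a,\\ \tau\sinh a\; e^{(x-a)/\tau},&x<a,\end{cases}$$
where the second expression is read as $0$ if $a=0$.

**Theorem 1.** *For all $\varepsilon,\varepsilon'\ge0$ and $\delta\in[0,1]$, we have $\Delta(\varepsilon,\delta,\varepsilon')=\inf_{T>a}G(T)$, where*
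$$G(T)=e^{y_0}\left[\frac{W(T-y_0)}{\sinh T}+\delta e^{-a}\Big(\ln\coth\frac T2+\frac{\tau}{\sinh T}\Big)\right].$$
*This value is approached by analysts with finitely many outputs, for $b=(1,0,1,0,\dots)$ and $b'=\bar b$.*

*Proof sketch.* We track the likelihoods of the history under $b$, $b'$, $\vec0$ and $\vec1$. By (1), a round changes these four numbers in one of four ways, according to $(b_i,b_i')$. Appendix A constructs a function that is concave under all four changes and dominates the HDP loss minus a multiple of the DP loss. Jensen's inequality then gives the upper bound (Appendix B). Appendix C proves the matching lower bound. ∎

The infimum has a closed form in three important cases.

**Corollary 1.**

1. *For $\varepsilon>0$,*
$$\Delta(\varepsilon,0,\varepsilon')=\frac{e^\varepsilon-1}{e^\varepsilon+1}\exp\Big(-\frac{\varepsilon'}{e^\varepsilon-1}\Big).$$
2. *For $0<2\delta\le1-e^{-\varepsilon}$,*
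$$\inf_{\varepsilon'}\Delta(\varepsilon,\delta,\varepsilon')=(1-e^{-\varepsilon})\Big(\frac{2\delta}{1-e^{-\varepsilon}}\Big)^{2/(1+e^\varepsilon)}.$$
3. *For $0<\delta\le1$, we have $\Delta(0,\delta,0)=\delta\ln(e/\delta)$.*

*Proof.* 1) The right side is $G(a)$, which is an upper bound by continuity. The lower bound is (2).

2) Put $T=y_0+x$. Both $1/\sinh T$ and $\ln\coth(T/2)$ are at least $2e^{-T}$ and asymptotic to it. Since $e^{-a}(1+\tau)=1/\cosh a$, it follows that $G(T)\ge2e^{-x}(W(x)+\delta/\cosh a)$, with equality in the limit $y_0\to\infty$. The derivative of this limit has the sign of the increasing function $W'-W-\delta/\cosh a$. It vanishes where $e^{(x-a)/\tau}=2\delta/(1-e^{-\varepsilon})$. The value there is $2e^{-x}W'(x)$, which is as stated because $1-\tau=2/(1+e^\varepsilon)$.

3) Here $G=z-\delta\ln z$ with $z=\tanh(T/2)$, and the infimum is at $z=\delta$. ∎

### A. Relating Complementary and Arbitrary Hypotheses

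The proof of the equivalence in [4, App. B] fixes an analyst. It then flips bits to deduce the guarantee for an arbitrary pair $(b,b')$ from the guarantees for the complementary pairs $(c,\bar c)$. For adaptive analysts this step is not lossless, although the equivalence for classes holds by the argument in Sec. III. We determine the loss.

**Theorem 2.** *If $H_\varepsilon(P_c\|P_{\bar c})\le\delta$ for all $c\in\{0,1\}^k$, then the analyst is $(\varepsilon,3\delta/2)$-HDP. The factor $3/2$ is optimal for every $\varepsilon\ge0$, already for $k=2$.*

*Proof.* Let $A=e^\varepsilon$. By (1), the densities of $P_b$ and $AP_{b'}$ can be written as $\alpha\gamma$ and $\beta\gamma$, where $\gamma$ is the product over the rounds with $b_i=b_i'$. Let $\bar\gamma$ be this product with its bits flipped. Where $\alpha>\beta$,
$$(\alpha-\beta)\gamma=\frac{\alpha}{\alpha+\beta}(\alpha\gamma-\beta\bar\gamma)+\frac{\beta}{\alpha+\beta}(\alpha\bar\gamma-\beta\gamma)\le(\alpha\gamma-\beta\bar\gamma)_++\tfrac12(\alpha\bar\gamma-\beta\gamma)_+ .$$
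Each positive part belongs to a complementary pair, so its integral is at most $\delta$.

For optimality, fix $R>1$, take $\delta$ small, and put $m=\delta(1+AR)/(A(R^2-1))$. Round 1 has three outputs. Their probabilities are $(\delta,m,1-\delta-m)$ if $b_1=0$ and $(0,mR,1-mR)$ if $b_1=1$. After these outputs, respectively, round 2 discloses $b_2$, reports it by randomized response with odds $AR:1$, or is constant.

The third output contributes to no $H_\varepsilon$: its two probabilities are equal if $A=1$, and their ratio tends to 1 as $\delta\to0$. Every complementary pair has $H_\varepsilon=\delta$, which comes from the first output if $c_1=0$ and from the second if $c_1=1$. However,
$$H_\varepsilon(P_{00}\|P_{01})=\delta+\frac{mA(R-1)}{1+AR}=\delta+\frac{\delta}{R+1}.$$
Now let $R\downarrow1$. ∎

## V. Applications

### A. Guarantees for Changing Databases

Consider an adaptive algorithm that publishes the output of every round and has been proved DP for a fixed database. Theorem 1 gives it a guarantee under arbitrary insertions and deletions of a record, with no new analysis.

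The price can be large. From $(1,0)$-DP, reaching $\delta'=10^{-6}$ requires $\varepsilon'\approx22.4$. From $(3,10^{-6})$-DP, no $\varepsilon'$ gives $\delta'\le0.27$. Pan's filter [2] accepts a query whenever the cumulative likelihood ratio is certain to stay in $[e^{-\varepsilon},e^\varepsilon]$. It therefore accepts all queries in Example 1, and part 1 of Corollary 1 is its exact guarantee if it is used on an input bit that changes.

For pure DP, the worst case needs many changes. Let $S_j$ be the log-likelihood ratio of $\vec1$ to $\vec0$ after $j$ rounds, so that $|S_j|\le\varepsilon$ by post-processing. With $b_{k+1}=0$, summation by parts in (1) gives $\ln(dP_b/dP_{\vec0})=\sum_j(b_j-b_{j+1})S_j$. Presence during $m$ intervals is thus protected against absence with pure parameter $2m\varepsilon$.

### B. Cut-and-Paste in Total Variation

Consider a randomized protocol with finitely many rounds, in which players with private inputs write on a public board. Public coins count as part of the transcript. A *hybrid* of two input profiles gives each player its input from one of the two.

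**Corollary 2.** *If the transcripts on two input profiles have total variation distance at most $\delta\in(0,1]$, then the transcripts on any two hybrids have distance at most $\delta\ln(e/\delta)$. This is optimal for every $\delta$, already for two players.*

*Proof.* Add empty messages so that the players speak in a fixed order. Given the transcript so far, the law of the next message depends only on the speaker's input. The protocol is thus an instance of the GCE, and part 3 of Corollary 1 applies. For optimality, assign the odd rounds of the extremal analysts to one player and the even rounds to the other. ∎

For comparison, the cut-and-paste lemma of [11], combined with the standard inequalities between Hellinger and total variation distance, gives $\sqrt{2\delta-\delta^2}$ for complementary hybrids.

## VI. Conclusions

A guarantee that holds for all analysts in a class transfers to the GCE without loss. A guarantee for a single adaptive analyst also transfers, uniformly in the number of rounds, and Theorem 1 gives the exact loss. Accounting methods that benefit from cancellation between rounds should therefore state which membership patterns they cover.

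## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] M. Pan, "Actual knowledge gain as privacy loss in local privacy accounting," arXiv:2307.08159.

[3] S. Taylor, P. K. Vippathalla, J. P. Coon, "Realisation-level privacy filtering," arXiv:2604.08630.

[4] V. Hartmann, V. Bindschaedler, R. West, "On the choice of databases in differential privacy composition," arXiv:2209.13697.

[5] C. Dwork, G. Rothblum, S. Vadhan, "Boosting and differential privacy," FOCS, 2010.

[6] P. Kairouz, S. Oh, P. Viswanath, "The composition theorem for differential privacy," IEEE Trans. Inf. Theory, 2017.

[7] J. Murtagh, S. Vadhan, "The complexity of computing the optimal composition of differential privacy," TCC, 2016.

[8] R. Rogers, A. Roth, J. Ullman, S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," NeurIPS, 2016.

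[9] J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu, "Fully adaptive composition in differential privacy," ICML, 2023.

[10] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer, "Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity," arXiv:2602.15815.

[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.

[12] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," Ann. Probab., 1984.

[13] R. J. Aumann, S. Hart, "Bi-convexity and bi-martingales," Israel J. Math., 1986.

[14] R. Bañuelos, A. Osękowski, "On Astala's theorem for martingales and Fourier multipliers," arXiv:1306.3659.

## Appendix A. The Bellman Function

**Coordinates.** Write a point of $(0,\infty)^4$ as
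$$(p,q,u,w)=\rho\,(e^y,\;e^{-y},\;ne^v,\;ne^{-v}),$$
and put $r=|v|-a$ and $t=|y|+|r|$. The function we want to dominate is
$$\Pi=|p-q|-e^{-a}\big[(u-e^\varepsilon w)_++(w-e^\varepsilon u)_+\big]=2\rho\,(\sinh|y|-n\sinh r_+).$$

Let $\omega(t)=\ln\coth(t/2)$. This is a decreasing involution of $(0,\infty)$ with $\sinh\omega(t)=-\omega'(t)=1/\sinh t$. Let
$$d(\phi)=\int_0^\phi\min(\tau\cosh z,1)\,dz .$$
Given $n>0$, define $\phi$ by $n=\phi+d(\phi)$, and abbreviate
$$T=\omega(\phi),\qquad d=d(\phi),\qquad s=\sinh\phi=1/\sinh T,\qquad c=\cosh\phi=\coth T .$$
If $T\ge a$, then $\tau c\le1$ and $d=\tau s$. If $T\le a$, then $d'=1$ and $\tanh\phi\le d\le\phi$, because $d(\omega(a))=\tanh\omega(a)$.

**The function.** Let $F=2\rho f(y,v,n)$. In the central zone $t\le T$, set
$$f=c\cosh y-s\cosh r-d\sinh r.\tag{C}$$
For $t\ge T$, set $f=\sinh|y|+J\sinh|r|$, where, with $T^*=\max(T,a)$,
$$J=\begin{cases}\omega(t)-n,& r\ge0,&\text{(O)}\\ d(\omega(t)),& r<0,\ t\le a,&\text{(I)}\\ \tau e^{(T^*-t)/\tau}/\sinh T^*,& r<0,\ t\ge a.&\text{(E)}\end{cases}$$
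If $a=0$, only (C) and (O) occur. We have $J_t=-1/\sinh t$ in (O) and (I), and $J_t=-J/\tau$ in (E). Formula (C) can be rewritten as
$$f-\sinh|y|=s\,[\cosh(T-t+|r|)-\cosh r]-d\sinh r,\tag{3}$$
and, if $T\ge a$, as
$$f=c\cosh y-s\cosh v/\cosh a.\tag{4}$$
At $v=0$, formulas (4), (E) and (O) give
$$f(y_0,0,n)=\sinh y_0+\frac{W(T-y_0)}{\sinh T}\qquad(T\ge a).\tag{5}$$

**Lemma 1.** *We have $F\ge\Pi$. Moreover, each of*
$$F(zp,q,zu,w),\quad F(p,zq,zu,w),\quad F(p,q,zu,w),\quad F(p,q,u,zw)$$
*is concave in $z>0$.*

We need two auxiliary facts. Call $\psi(y,v)$ *zigzag concave* if, along every line $h\mapsto(y\pm h,v+h)$, the function $e^h\psi$ is concave in $e^{2h}$. Equivalently, for $h_1<h<h_2$,
$$\psi(h)\ge\frac{\sinh(h_2-h)\,\psi(h_1)+\sinh(h-h_1)\,\psi(h_2)}{\sinh(h_2-h_1)}.\tag{6}$$
For smooth $\psi$ this means $\psi''\le\psi$. Equality holds for linear combinations of $e^{\pm y}$ and $e^{\pm v}$. Substituting $z=e^{2h}$ shows that the first two concavity claims of Lemma 1 say exactly that $f(\cdot,\cdot,n)$ is zigzag concave.

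**Lemma 2.** *Let $\psi$ be zigzag concave.*

*(a) If $\psi\ge0$ at the corners of a square $|y|+|v-v_0|\le T$, then $\psi\ge0$ on the square.*

*(b) If $T>a$ and $\psi\ge0$ at the six points $(\pm T,\pm a)$ and $(0,\pm(a+T))$, then $\psi\ge0$ on $\{t\le T\}$.*

*Proof.* Apply (6) in one diagonal direction and then in the other. This bounds the value at a point of the square from below by a nonnegative combination of the corner values, which proves (a). Unless the point is a corner, the weights sum to less than 1, because $\sinh$ is strictly superadditive.

The set in (b) is the union of the squares with $v_0=\pm a$. If $a=0$, apply (a). Otherwise the remaining corners are $(0,\pm(T-a))$, and each is interior to the other square. If the smaller of their two values were some $m<0$, we would get $m\ge\theta m$ with $0\le\theta<1$, which is impossible. So (a) applies to both squares. ∎

**Lemma 3.** *Let $\phi>0$, $s=\sinh\phi$, $c=\cosh\phi$ and $\tanh\phi\le z\le\phi$. Then*
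$$z-sc+2|zc-s|\le0,\tag{7}$$
$$z^2-s^2+2s(\phi-z)\le0.\tag{8}$$

*Proof.* We have
$$s(c+2)-\phi(2c+1)=\sum_{j\ge1}\frac{4^j-4j}{(2j+1)!}\,\phi^{2j+1}\ge0 .$$
Since $zc\ge s$, the left side of (7) is $z(2c+1)-s(c+2)\le0$. The series bound also gives $s-\phi\ge s(c-1)/(2c+1)$. Using $(c-1)(2c+1)\le2c^2$, we obtain
$$(s-z)^2\le s^2(1-1/c)^2\le\frac{2s^2(c-1)}{2c+1}\le2s(s-\phi),$$
which is (8). ∎

*Proof of Lemma 1.*

**Majorization.** In (C), Eq. (3) gives $f-\sinh|y|\ge-d\sinh r\ge-n\sinh r_+$. In (O) we have $J\ge-n$, and in (I) and (E) we have $J\ge0$.

**Boundaries between zones.** We claim that $f$ is $C^1$ away from the ridge $\{r=0,\ |y|\ge T\}$.

- On $t=T$, the formulas on both sides give $f-\sinh|y|=-d\sinh r$, with $t$-derivative $-s\sinh|r|$. The values and one transversal derivative agree, so the gradients agree.
- On $t=a$, both (I) and (E) give $J=1/\cosh a$ and $J_t=-1/\sinh a$.
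- On $T=a$, the function $d$ is $C^1$, and the derivative of $e^{T/\tau}/\sinh T$ vanishes.
- On $y=0$, formula (C) is smooth. In (O) and (I), the derivative in $|y|$ is $1+J_t\sinh|r|=0$.
- On $v=0$ with $a>0$, formula (C) is smooth by (4). In (E), the derivative in $|r|$ is $J(\cosh a-\sinh a/\tau)=0$.

On the ridge, $f$ is continuous and only $f_v$ jumps. For $a>0$, the jump is the sum of the values of $J$ on the two sides. This sum is zero at $t=T$ and decreases in $t$. For $a=0$, the jump is $2(\omega(t)-\phi)\le0$. So the kink is concave.

Each of the four curves in the lemma crosses the ridge transversally. By piecewise analyticity, it changes formula only finitely often on compact intervals. It therefore suffices to check second derivatives for each formula.

**The first two curves.** Let $\psi$ be the restriction of $f$ to a diagonal line. In (C) we have $\psi''=\psi$, and the same holds in the other zones if $t$ is constant along the line. Otherwise $|y|$ and $|r|$ move together, and
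$$\psi''-\psi=4(J_t\cosh r+J_{tt}\sinh|r|).$$
In (O) and (I) this equals $-4\sinh|y|/\sinh^2t\le0$. In (E) it equals $4J_t(\cosh r-\sinh|r|/\tau)$, which is nonpositive because $J_t<0$ and $|r|\le a$.

**The last two curves.** With $z=e^{2h}$, these curves are $(y,v\pm h,ne^h)$ with $\rho$ fixed. Write $\partial=n\,\partial/\partial n$. Concavity in $z$ means
$$L_\pm f:=\partial^2f-2\partial f+f_{vv}\pm2(\partial f_v-f_v)\le0 .$$
Let $Lf=\max(L_+f,L_-f)$. In computing $Lf$ we may differentiate in $r$ or in $x=|r|$ instead of $v$. Also $\partial=g\,\partial/\partial\phi$, where $g=n/(1+d')$. Since $d'\tanh\phi\le d\le d'\phi$, we have $\tanh\phi\le g\le\phi$.

*Zones (O) and (I).* The operators $L_\pm$ annihilate $\sinh|y|$ and $n\sinh r$. What remains of $f$ is $Z(t)\sinh x$, where $Z$ does not depend on $n$, $Z'=-1/\sinh t$, and $\tanh\omega(t)\le Z\le\omega(t)$. We must show
$$(Z+Z'')\sinh x+2Z'\cosh x\pm2(Z\cosh x+Z'\sinh x)\le0\qquad(0\le x\le t).$$
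For fixed $t$, division by $\cosh x$ makes this affine in $\tanh x$, so the endpoints suffice. At $x=0$ it follows from $0\le Z\le\sinh\omega(t)$. At $x=t$, after multiplication by $\sinh\omega(t)$, it is (7) with $(\omega(t),Z)$ in place of $(\phi,z)$.

*Zone (E).* Here $f-\sinh|y|=\Lambda e^{-|y|/\tau}j(x)$, where $\Lambda=\tau e^{T^*/\tau}/\sinh T^*$ and $j(x)=e^{-x/\tau}\sinh x$. On $[0,a]$ we have $j\ge0$, $j'\ge0$ and
$$j''+2j'/\tau+(\tau^{-2}-1)j=0 .$$
Define $\nu$ by $\partial\Lambda=(1-\nu/\tau)\Lambda$. Then
$$Lf=\Lambda e^{-|y|/\tau}\Big[j''+\frac{2|\nu|}{\tau}j'+\Big(\frac{\nu^2-\tau\,\partial\nu}{\tau^2}-1\Big)j\Big].$$
It suffices to show $|\nu|\le1$ and $-\tau\,\partial\nu\le1-\nu^2$. If $T<a$, then $\nu=\tau$ and both hold.

If $T>a$, put $N=1+\tau c$ and $R=(1-\tau c)/N\ge0$. Differentiating $\Lambda=\tau se^{T/\tau}$ gives $\nu=\tau+Rn/s$, and hence
$$1\pm\nu=R(1\pm\phi/s)+2\tau(c\pm1)/N\ge0 .$$
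Multiplying these two expressions gives
$$1-\nu^2\ge\frac{4\tau R}{N}\Big(c-\frac\phi s\Big)+\frac{4\tau^2s^2}{N^2}.$$
On the other hand,
$$-\tau\,\partial\nu=\frac{\tau R}{N}\cdot\frac ns\Big(\frac{\phi c}{s}-1\Big)+\frac{2\tau^2n^2}{N^3}.$$
The last two displays compare term by term, because $n\le(1+\tau)s\le s\min(2,N)$ and $0\le\phi c/s-1\le c-\phi/s$.

*Zone (C).* We differentiate (C) and then evaluate at the corners, using $\sinh T=1/s$, $\cosh T=c/s$ and $g'(1+d')+gd''=1+d'$:

| $(y,r)$ | $\partial f$ | $\partial^2f$ | $f_r$ | $\partial f_r$ | $f_{rr}$ |
|---|---|---|---|---|---|
| $(\pm T,0)$ | $0$ | $g^2/s$ | $-d$ | $-gd'$ | $-s$ |
| $(0,T)$ | $-n/s$ | $-n/s$ | $-1-dc/s$ | $-nc/s$ | $-c-d/s$ |
| $(0,-T)$, if $T<a$ | $0$ | $0$ | $1-dc/s$ | $0$ | $-c+d/s$ |

In the first row $d-gd'=g-\phi$, so $sLf$ is the left side of (8) with $z=g$. In the second and third rows, $sLf$ is the left side of (7) with $z=\phi$ and $z=d$, respectively. Thus $Lf\le0$ at all these points.

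If $T<a$, the zone consists of two disjoint squares. On each of them, $L_\pm f$ is a linear combination of $\cosh y$, $\cosh v$ and $\sinh v$, so Lemma 2(a) applies to $-L_\pm f$. If $T>a$, then by (4) each $L_\pm f$ is a single such combination on the whole zone, and Lemma 2(b) applies. The value $T=a$ occurs at no more than one point of each curve and can be ignored. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Fix an analyst, $b$, $b'$ and $n>0$. Let $H=H_{\varepsilon'}(P_b\|P_{b'})$, and let $\bar\delta$ be the average of $H_\varepsilon(P_{\vec0}\|P_{\vec1})$ and $H_\varepsilon(P_{\vec1}\|P_{\vec0})$. Start from
$$X_0=(1,\;e^{\varepsilon'},\;ne^{y_0},\;ne^{y_0}),$$
and obtain $X_i$ by multiplying $X_{i-1}$ coordinatewise by $(\xi_{i,b_i},\xi_{i,b'_i},\xi_{i,0},\xi_{i,1})$. By (1) and the identity $|x|=2x_+-x$,
$$\tfrac12\,\mathbb E_\mu\Pi(X_k)=H+e^{y_0}\sinh y_0-e^{y_0-a}n\bar\delta.\tag{9}$$

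Assume first that the densities are bounded away from zero. By Lemma 1 and homogeneity, $F(X_i)$ is a concave function of $(\xi_{i,0},\xi_{i,1})$ for each of the four values of $(b_i,b'_i)$. Under $\mu$, this pair has conditional mean $(1,1)$. Jensen's inequality gives
$$\mathbb E_\mu\Pi(X_k)\le\mathbb E_\mu F(X_k)\le F(X_0)=2e^{y_0}f(y_0,0,n).$$
Therefore
$$H\le e^{y_0}\big[f(y_0,0,n)-\sinh y_0+e^{-a}n\bar\delta\big].\tag{10}$$
In general, replace each $K^j$ by $(1-\eta)K^j+\eta K^{1-j}$. This moves every $P_b$ by at most $k\eta$ in total variation, so (10) follows by letting $\eta\to0$.

For $T>a$, choose $n=\omega(T)+\tau/\sinh T$. By (5) and $\bar\delta\le\delta$, the right side of (10) is at most $G(T)$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

**Trees.** Consider finite rooted trees in which each inner node carries a bit $j$ and two strictly positive distributions $K^0,K^1$ on its children. An analyst can walk down such a tree using two rounds per step. It invokes $(K^0,K^1)$ in the odd round if $j=1$ and in the even round if $j=0$. All other rounds have constant output. For $b=(1,0,1,0,\dots)$ and $b'=\bar b$, the laws $P_b,P_{b'},P_{\vec0},P_{\vec1}$ then use $K^j,K^{1-j},K^0,K^1$ at that node. We keep the notation $H,\bar\delta$ of Appendix B.

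Define
$$B(p,q,u,w)=\sup_{\text{trees}}\ \sum_{\text{leaves }\ell}\Pi\big(pP_b(\ell),\,qP_{b'}(\ell),\,uP_{\vec0}(\ell),\,wP_{\vec1}(\ell)\big).$$
This function is homogeneous and satisfies $\Pi\le B\le p+q$. Flipping all bits $j$ shows that it is symmetric in $p,q$. The *mirror* of a tree flips all bits and also swaps $K^0$ with $K^1$. This exchanges $P_{\vec0}$ and $P_{\vec1}$ and preserves the other two laws, so $B$ is symmetric in $u,w$.

Moreover, $B$ is concave along the first two curves of Lemma 1. Indeed, if $z=\theta z_1+(1-\theta)z_2$, attach nearly optimal trees for $z_1$ and $z_2$ to a root with
$$K^0=(\theta z_1/z,\ (1-\theta)z_2/z),\qquad K^1=(\theta,\ 1-\theta),$$
and with $j=0$ for the first curve or $j=1$ for the second.

For fixed $n$, we can thus write $B=2\rho\,\beta(y,v)$. The function $\beta$ is zigzag concave, even in each variable, and at least $\sinh|y|-n\sinh r_+$.

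**Lemma 4.** *If $T>a$, then $\beta(y,0)\ge f(y,0,n)$ for all $y\ge0$.*

*Proof.* For $t>0$ put $Y(t)=\beta(0,a+t)/\sinh t\ge-n$. For $h>0$, the point $(h,a+t+h)$ lies between $(0,a+t+2h)$ and $(t+2h,a)$. So (6) gives
$$\beta(h,a+t+h)\ge\sinh(t+h)\,Y(t+2h)+\sinh h .$$
The point $(0,a+t)$ lies between $(-t,a)$ and $(h,a+t+h)$. A second use of (6) gives
$$Y(t)\ge Y(t+2h)+\frac{2\sinh h}{\sinh(t+h)} .$$
Iterating and letting $h\to0$ yields $Y(T)\ge\int_T^\infty dt/\sinh t-n=\omega(T)-n$.

Hence $\beta\ge f$ at $(0,\pm(a+T))$. The same holds at $(\pm T,\pm a)$, where $f=\sinh T$. By (4) and Lemma 2(b), $\beta\ge f$ on the central zone. This proves the claim for $y\le T-a$.

Now let $y>T-a$. If $a=0$, then $f(y,0,n)=\sinh y\le\beta(y,0)$. If $a>0$, consider $\gamma=\beta-\sinh y$, which is zigzag concave and is nonnegative for $|v|\le a$. For $0<h<a$, apply (6) on the segment from $(x+h,-h)$ to $(x+2h+a,a)$, and then on the segment from $(x,0)$ to $(x+a,-a)$:
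$$\gamma(x+2h,0)\ge\frac{\sinh a}{\sinh(a+h)}\,\gamma(x+h,-h)\ge\frac{\sinh(a-h)}{\sinh(a+h)}\,\gamma(x,0).$$
Iterating from $x=T-a$ and letting $h\to0$ gives
$$\gamma(y,0)\ge e^{(T-a-y)/\tau}\,\frac{W(a)}{\sinh T}=\frac{W(T-y)}{\sinh T}.$$
By (5), this is the claim. ∎

**Meeting the DP constraint.** Let $\Gamma(x)$ be the supremum of $H$ over trees with $\bar\delta\le x$. Joining two trees by a root with $K^0=K^1$ averages all their divergences. Hence $\Gamma$ is concave, and it is clearly nondecreasing. Joining a tree to its mirror with equal weights preserves $H$ and makes both DP divergences equal to $\bar\delta$. Therefore $\Delta(\varepsilon,\delta,\varepsilon')\ge\Gamma(\delta)$, and it remains to show $\Gamma(\delta)\ge\inf_{T>a}G(T)$.

Let $\delta=0$. If $a>0$, the analysts of Example 1 are trees, and (2) gives
$$\Gamma(0)\ge e^{y_0}\,\frac{W(a-y_0)}{\sinh a}.\tag{11}$$
The right side is $G(a)$, which is at least the infimum by continuity. If $a=0$, the infimum is $0$.

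Let $\delta>0$, and let $m\ge0$ be a supergradient of $\Gamma$ at $\delta$. Then every tree satisfies
$$\Gamma(\delta)\ge H-m\bar\delta+m\delta.\tag{12}$$
If $m=0$, single nodes with nearly disjoint $K^0,K^1$ give $\Gamma(\delta)=1=\lim_{T\to\infty}G(T)$.

If $m>0$, put $n=me^{a-y_0}$ and let $T$ be the corresponding parameter from Appendix A. If $T>a$, take the supremum over trees in (12). By (9), Lemma 4 and (5),
$$\Gamma(\delta)\ge e^{y_0}\big[\beta(y_0,0)-\sinh y_0\big]+m\delta\ge G(T).$$
If $T\le a$, then $n\ge\omega(a)+\tau/\sinh a$. Eqs. (11) and (12) then give $\Gamma(\delta)\ge\Gamma(0)+m\delta\ge G(a)$.

In every case $\Gamma(\delta)\ge\inf_{T>a}G(T)$, which completes the proof of Theorem 1. ∎
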